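# Revenue maximization via machine learning with arbitrarily large noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers learn mechanisms from noisy records of what buyers are willing to pay. Existing learning guarantees require the noise to be small, and Vitercik and Yan (2021) asked what can be achieved when it is not. We assume only that the records have finite variance and do not overstate a buyer's values on average. The noise has an unknown law and arbitrary magnitude, and both values and noise may be correlated in any way. We give a learning algorithm that solves one linear program on polynomially many samples and returns a dominant-strategy truthful multi-item mechanism. For every distribution of the data, we compare its revenue with the most that any learner could guarantee from unlimited data. Up to an arbitrarily small error, the algorithm is optimal for one buyer. With many buyers, it obtains $1/6$ of this benchmark under arbitrary correlation and $1/3$ when the buyers' records are independent. In the independent case, it is again optimal once each item has logarithmically many units.

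## 1 Introduction

A seller rarely knows the distribution of her buyers' values. Mechanism design via machine learning replaces this knowledge with a training set. Its entries are often estimates, survey answers, shaded bids, or values randomized for privacy, so the errors can be larger than the values themselves.

Vitercik and Yan [21] showed that *empirical revenue maximization* (ERM) tolerates small errors for several classes of multi-item mechanisms. Their loss bounds grow linearly with the noise and become vacuous when it is comparable to the values. Their first open direction asks whether guarantees are possible under noise of arbitrary magnitude, and whether they require algorithms other than ERM.

A one-item example shows what is at stake. Suppose the buyer's value is $1$, but it is recorded as $B>1$ with probability $1/B$ and as $0$ otherwise. Given enough data, ERM posts the price $B$ and earns nothing. A log-uniform price on $[1/2,B]$, of the kind used by Du [11], earns at least $1/(2\ln 2B)$ under *every* value distribution that could have produced these records through unbiased noise. We determine how much can be salvaged with many items and many buyers, and how to find a mechanism that salvages it.

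### 1.1 Summary of contributions and overview of techniques

Some assumption is necessary, since otherwise all true values could be zero. Ours is that a buyer's record is, in expectation, at most her true value. This covers both one-sided and mean-zero noise, with no restriction on magnitude.

Many value distributions can explain the same data. Our benchmark $\Lambda$ is the smallest optimal revenue among them. No learner can guarantee more, because it cannot tell them apart. Our main result, Theorem 3.2, is a polynomial-time learner that guarantees the fraction of $\Lambda$ shown in Table 1. It applies to additive buyers, unit-demand buyers, and buyers who are additive subject to any downward-closed constraint. The comparison is with all truthful mechanisms, and items may always be correlated.

| Supply | Independent buyers | Arbitrarily correlated buyers |
|---|---|---|
| Any number $s\ge 1$ of units per item | $\frac{s}{2s+1}\ge\frac13$ | $\frac{s}{4s+2}\ge\frac16$ |
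| $s\ge\min\{n,\ 2\eta^{-2}\ln(m/\gamma^2)\}$ | $1$ | $\frac12$ |

Table 1: The fraction $\rho$ in Theorem 3.2, for $n$ buyers, $m$ items, and accuracy parameters $\eta,\gamma$. Independence refers to the buyers' records. A single buyer has $\rho=1$.

The first step is to replace revenue by a lower bound that is concave and nondecreasing in the values. Noise cannot raise the expectation of such a function. Our lower bound is also concave in the mechanism's parameters, so maximizing it is a linear program.

The main obstacle is limited supply. The program can only budget for the demand it anticipates, and true demand may be far larger and correlated across buyers. We design auctions that recover a fixed fraction of the lower bound at *every* bid profile.

Finally, we use duality to show that the data can always be explained by buyers whose values lie on equal-revenue rays. If the buyers are correlated, one buyer's position on her ray can reveal another's. We hide this information by re-randomizing the positions, at the cost of a factor of two.

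### 1.2 Related research

**Learning from perturbed data:** Besides [21], Cai and Daskalakis [7], Brustle et al. [6], and Guo et al. [15] design mechanisms from a distribution that is close to the true one. They compete with the true optimal revenue, and their guarantees degrade with the distance. We assume no closeness, so our benchmark is necessarily different.

**Correlated items:** With independent items, simple mechanisms are approximately optimal [8, 22], and nearly optimal, approximately truthful mechanisms are learnable [13]. With correlated items, even for one buyer, simple mechanisms can lose an unbounded factor [16] and learning needs exponentially many samples [12]. Neither barrier applies to $\Lambda$. Similarly, revenue has no useful calibrated convex surrogate loss [17], whereas we find a surrogate for $\Lambda$.

**Informational robustness:** Unbiased noise is mathematically related to models where a seller knows the prior but not the buyers' information. Roesler and Szentes [19] and Du [11] solve the case of one buyer and one item. Deb and Roesler [10] show that bundling is optimal for one buyer with an exchangeable prior. Che and Zhong [9] derive bundling under moment constraints. Bachrach et al. [2] compare dominant-strategy and Bayesian guarantees for one item.

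The closest work is that of Brooks and Du [5]. They prove a minimax theorem for multi-good auctions using linear programs with one-dimensional signals and local incentive constraints. Our surrogate and geometric signals adapt their idea, and our one-buyer identity (Corollary 4.4) is an analogue of their theorem for noise that may be biased downward. Their multi-buyer mechanisms are evaluated in Bayes–Nash equilibrium, their programs grow exponentially with the number of buyers, and their prior is known. We obtain dominant strategies, polynomial time, and polynomial sample complexity.

**Techniques:** We also draw on ex ante relaxations [1], auctions with entry fees [22], and exponentially increasing prices [3].

## 2 Notation

The seller has $s$ units of each of $m$ items and faces $n$ buyers, each of whom can use at most one unit of an item. Buyer $i$ has values $v_i\in\mathbb R^m_{\ge0}$ and a known downward-closed family $\mathcal F_i$ of feasible sets. Her value for a bundle is the largest sum $\sum_{j\in A}v_{ij}$ over its feasible subsets $A$. Let $P_i$ be the convex hull of the indicator vectors of $\mathcal F_i$, and let $h_i(a)=\max_{x\in P_i}a\cdot x$. For running times, we assume that a maximum-weight feasible set can be found in polynomial time.

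A mechanism is *truthful* if, for all bids of the other buyers, honest bidding maximizes a buyer's utility and makes it nonnegative. As with the lotteries in [21], utility is an expectation over the mechanism's coins. Payments are nonnegative, which is without loss for revenue maximization. We write $\mathrm{rev}_M(v)$ for the expected revenue of $M$ at the profile $v$, and $\mathrm{OPT}(\mathcal D)$ for the supremum of $\mathbb E_{v\sim\mathcal D}[\mathrm{rev}_M(v)]$ over truthful $M$.

Vector inequalities and the operation $\langle x\rangle=\max\{x,0\}$ are coordinatewise. A random variable $T\ge 1$ is *equal-revenue* if $\Pr[T\ge t]=1/t$ for all $t\ge1$.

## 3 Learning under arbitrarily large noise

The learner receives independent samples $w^{(1)},\dots,w^{(L)}$ from an unknown distribution $\mathcal G$ on $\mathbb R^{nm}$. Entries may be negative. Let $H_i=(\mathbb E\|w_i\|_1^2)^{1/2}$. We choose the unit of currency so that $\sum_iH_i\le1$, so additive errors are relative to the scale of the data.

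**Noise model:** A distribution $\mathcal D$ on $\mathbb R_{\ge0}^{nm}$ *explains* $\mathcal G$, written $\mathcal D\succeq\mathcal G$, if there are jointly distributed $v\sim\mathcal D$ and $w\sim\mathcal G$ with
$$\mathbb E[w_i\mid v_i]\le v_i\qquad\text{for every buyer } i.$$
We assume only that the true distribution explains the data. An upward bias with a known bound can first be subtracted from the samples.

**Benchmark:** Define
$$\Lambda(\mathcal G)=\inf_{\mathcal D\succeq\mathcal G}\mathrm{OPT}(\mathcal D).$$
The training set has the same law under every $\mathcal D\succeq\mathcal G$. Hence no learner of truthful mechanisms can guarantee more than $\Lambda(\mathcal G)$, even if it is randomized and knows $\mathcal G$. The benchmark can be substantial even under very large noise.

**Example 3.1.** Consider one additive buyer with unbiased, nonnegative records. Let $\mu=\mathbb E\|w\|_1$ and $\mathbb E\|w\|_1^2=B\mu^2$. A log-uniform price on $[\mu/2,B\mu]$ for the grand bundle earns at least $(\min\{\|v\|_1,B\mu\}-\mu/2)/\ln 2B$. Jensen's inequality and the bound $\langle x-a\rangle\le x^2/(4a)$ give $\Lambda(\mathcal G)\ge\mu/(4\ln 2B)$. Since $\mu$ is the true expected welfare, the loss is only logarithmic in the variance.

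**Theorem 3.2.** *Let $\eta,\gamma\in(0,1/2)$. There is a polynomial-time algorithm that takes $L=\tilde O\big(m/(\eta^3\gamma^2)\big)$ samples and returns a truthful mechanism $\hat M$ such that, for every $\mathcal G$ and every $\mathcal D\succeq\mathcal G$,*
$$\mathbb E\big[\mathrm{rev}_{\hat M}(v)\big]\ \ge\ (1-2\eta)\,\rho\,\Lambda(\mathcal G)-4\gamma .$$
*The expectation is over the training set and a fresh $v\sim\mathcal D$. The fraction $\rho$ is given in Table 1, where the independent column applies if $\mathcal G$ is a product across buyers.*

This section constructs the learner. Section 4 bounds $\Lambda$ and completes the proof.

### 3.1 A concave surrogate for revenue

Let $K=\lceil 2\ln(1/\gamma)/\ln(1+\eta)\rceil$ and $q_r=(1+\eta)^{-r}$, so that $\sqrt{q_K}\le\gamma$. Define a probability vector $\pi$ by
$$\pi_r=q_r-q_{r+1}=\eta\, q_{r+1}\quad(0\le r<K),\qquad \pi_K=q_K.$$

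**Definition 3.3.** A *ladder* for buyer $i$ consists of vectors $y_{i0},\dots,y_{iK}\in\mathbb R^m_{\ge0}$ and numbers $b_{i0},\dots,b_{iK}$ such that
$$y_{iK}=0,\qquad \sum_r y_{ir}\in P_i,\qquad \sum_r\pi_rb_{ir}=0.$$
Its *surrogate* and its *load* are
$$\phi_i(z)=\min_{0\le r\le K}\Big\{\frac{y_{ir}\cdot z}{\eta}+b_{ir}\Big\},\qquad \bar x_i=\sum_{r<K}q_{r+1}\,y_{ir}.$$
Let $\Theta$ be the set of profiles $\theta$ of ladders with $\sum_i\bar x_{ij}\le s$ for every item $j$.

**Our approach:** Let $\Phi(\theta)=\sum_i\mathbb E[\phi_i(w_i)]$ and $\Phi^*=\sup_{\theta\in\Theta}\Phi(\theta)$. The learner finds the $\hat\theta\in\Theta$ that maximizes
$$\hat\Phi(\theta)=\frac1L\sum_{\ell=1}^L\sum_{i=1}^n\phi_i\big(w_i^{(\ell)}\big),$$
and converts it into a mechanism. Surrogates are concave, nondecreasing, and $(1/\eta)$-Lipschitz in the $\ell_1$ norm, so the following fact applies to them.

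**Fact 3.4.** *If $\mathcal D\succeq\mathcal G$ and $\psi$ is concave, nondecreasing, and Lipschitz, then $\mathbb E[\psi(w_i)]\le\mathbb E[\psi(v_i)]$.*

*Proof.* By Jensen's inequality and monotonicity, $\mathbb E[\psi(w_i)\mid v_i]\le\psi(\mathbb E[w_i\mid v_i])\le\psi(v_i)$. $\square$

**Tickets:** A ladder describes $K$ lotteries that can be sold together. Draw $A_i\in\mathcal F_i$ with marginals $\sum_ry_{ir}$. Assign each $j\in A_i$ to one index $r$, with probability proportional to $y_{irj}$. This partitions $A_i$ into sets $A_{ir}$ with $\Pr[j\in A_{ir}]=y_{irj}$. *Ticket $r$* gives access to the items in $A_{ir}$ and is bought before the draw. Because $A_i$ is feasible, the buyer is additive on it and evaluates each ticket separately.

The next lemma prices the tickets. In our applications, $c$ is the expected price of the items and $z$ is the buyer's gain from access to them.

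**Lemma 3.5.** *For every ladder and every $c\in\mathbb R^m_{\ge0}$, there are prices $p_0,\dots,p_{K-1}\ge0$ such that for all $z\in\mathbb R^m_{\ge0}$,*
$$\sum_{r<K}p_r\,\mathbf 1\{y_{ir}\cdot z\ge p_r\}\ \ge\ \phi_i(z+c)-\bar x_i\cdot c.$$

*Proof.* Let $a_r=y_{ir}\cdot c/\eta+b_{ir}-\bar x_i\cdot c$. The right-hand side equals $\min_r\{y_{ir}\cdot z/\eta+a_r\}$. Since $\sum_r\pi_ry_{ir}/\eta=\bar x_i$, we have $\sum_r\pi_ra_r=0$. Define
$$f_0=0,\qquad p_r=\eta\langle f_r-a_r\rangle,\qquad f_{r+1}=f_r+p_r.$$

**Case 1: some ticket is refused.** Let $r$ be the first index with $y_{ir}\cdot z<p_r$. Then $p_r>0$, so $p_r=\eta(f_r-a_r)$. The left-hand side is at least $f_r$, and $f_r>y_{ir}\cdot z/\eta+a_r$.

**Case 2: every ticket is bought.** The left-hand side is $f_K$. Multiplying $f_{r+1}\ge(1+\eta)f_r-\eta a_r$ by $q_{r+1}$ gives $q_{r+1}f_{r+1}\ge q_rf_r-\pi_ra_r$. Summing over $r<K$,
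$$q_Kf_K\ge-\sum_{r<K}\pi_ra_r=q_Ka_K.$$
Thus $f_K\ge a_K$, which is the last term of the minimum. $\square$

Taking $c=0$ and $z=\langle w_i\rangle$ gives a bound that we use below:
$$\phi_i(w_i)\le\phi_i(\langle w_i\rangle)\le\sum_ry_{ir}\cdot\langle w_i\rangle\le\|w_i\|_1. \tag{1}$$

### 3.2 Lotteries

When supply cannot run out, it suffices to sell several single-priced lotteries side by side.

**Theorem 3.6.** *If $s\ge n$, every $\theta\in\Theta$ yields a truthful mechanism with expected revenue at least $\Phi(\theta)$ under every $\mathcal D\succeq\mathcal G$.*

*Proof.* Offer each buyer her tickets at the prices of Lemma 3.5 with $c=0$, and give her the items they cover. She buys ticket $r$ when $y_{ir}\cdot v_i\ge p_r$, so she pays at least $\phi_i(v_i)$. Apply Fact 3.4. $\square$

### 3.3 Auctions with tickets

With limited supply, Lemma 3.5 charges us $\bar x_i\cdot c$ for the item prices that buyer $i$ faces. In a second-price auction, a loser faces the *highest* bid, which can far exceed the revenue. We therefore admit one more finalist than there are units. Every buyer then faces at most the Vickrey price, which we can collect separately.

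**The mechanism:** Draw the sets $A_i$ and their partitions independently across buyers. Buyer $i$ *competes* for item $j$ if $j\in A_i$, whatever tickets she holds. Rank the competing bids for each item, breaking ties by index. Let $\sigma_j$ be the $(s+1)$-st highest competing bid for $j$, and let $\kappa_{ij}$ be the $(s+1)$-st highest among competitors other than $i$. Missing bids count as zero.

With probability $\frac{s}{2s+1}$, run the *Vickrey branch*: the top $s$ competitors for each item $j$ receive a unit and pay $\sigma_j$. Otherwise, let $\alpha=\frac{s}{s+1}$ and run the *ticket branch*:

1. Compute $c_{ij}=\mathbb E[\kappa_{ij}]$ and $z_{ij}=\mathbb E\langle v_{ij}-\kappa_{ij}\rangle$. Here the bids $v$ are fixed and the expectation is over the other buyers' sets.
2. Let $p_{ir}$ be the prices of Lemma 3.5 for the vector $c_i$. Buyer $i$ receives ticket $r$ and pays $\alpha p_{ir}$ if $y_{ir}\cdot z_i\ge p_{ir}$.
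3. For each item, the top $s+1$ competitors are *finalists*. Choose one of these $s+1$ positions uniformly at random and eliminate its occupant, if there is one.
4. A remaining finalist $i$ receives a unit of $j$ at price $\kappa_{ij}$ if one of her tickets covers $j$.

At most $s$ units of each item are allocated.

**Theorem 3.7.** *For every $\theta\in\Theta$, this mechanism is truthful and satisfies*
$$\mathrm{rev}(v)\ge\frac{s}{2s+1}\sum_i\phi_i(v_i)\qquad\text{for all }v.$$
*Its expected revenue is therefore at least $\frac{s}{2s+1}\Phi(\theta)$ under every $\mathcal D\succeq\mathcal G$.*

*Proof.* The Vickrey branch is truthful because each buyer is additive on $A_i$.

For the ticket branch, fix the other bids. The quantities $\kappa_{ij}$, $c_i$, and $p_{ir}$ do not depend on buyer $i$'s bid or on her random sets. Condition on $j\in A_{ir}$. She is a finalist if she bids above $\kappa_{ij}$, and she is not if she bids below it. A finalist survives with probability $\alpha$, whatever her rank. If she holds ticket $r$, her expected gain from $j$ is thus at most $\alpha z_{ij}$, where $z_i$ is computed from her true values. Equality holds if she bids honestly.

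Any bid that results in a set $I$ of tickets therefore gives her utility at most
$$\alpha\sum_{r\in I}(y_{ir}\cdot z_i-p_{ir})\le\alpha\sum_{r<K}\langle y_{ir}\cdot z_i-p_{ir}\rangle .$$
Honest bidding attains this nonnegative upper bound, so the mechanism is truthful.

The Vickrey branch earns $V=s\sum_j\mathbb E[\sigma_j]$. Since $\kappa_{ij}\le\sigma_j$ and $\sum_i\bar x_{ij}\le s$, we have $\sum_i\bar x_i\cdot c_i\le V$. Moreover, $z_{ij}+c_{ij}=\mathbb E[\max\{v_{ij},\kappa_{ij}\}]\ge v_{ij}$. By Lemma 3.5, the tickets earn at least $\alpha\big(\sum_i\phi_i(v_i)-V\big)$. Hence
$$\mathrm{rev}(v)\ge\frac{s}{2s+1}V+\frac{s+1}{2s+1}\,\alpha\Big(\sum_i\phi_i(v_i)-V\Big)=\frac{s}{2s+1}\sum_i\phi_i(v_i).$$
The last claim follows from Fact 3.4. $\square$

### 3.4 Sequential item prices

With logarithmically many units, item prices that respond to sales recover nearly the whole surrogate.

**Theorem 3.8.** *If $s\ge2\eta^{-2}\ln(m/\gamma^2)$, every $\theta\in\Theta$ yields a truthful mechanism with expected revenue at least $(1-\eta)\Phi(\theta)-2\gamma$ under every $\mathcal D\succeq\mathcal G$.*

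*Proof.* Let $\alpha=1-\eta$. Scaling a ladder by $\alpha$ gives a ladder with surrogate $\alpha\phi_i$ and load $\alpha\bar x_i$. Keep a weight $\Psi_j$ for each item, initially $\gamma/m$. Visit the buyers in order, stopping once any item has sold out. For buyer $i$:

1. Divide each $\Psi_j$ by $1+\alpha\eta\bar x_{ij}$, and then set $c_{ij}=\eta\Psi_j$.
2. Offer the tickets of the scaled ladder, priced by Lemma 3.5 for $c_i$. She may buy any item $j$ covered by her tickets at price $c_{ij}$.
3. Multiply $\Psi_j$ by $1+\eta$ for each item $j$ she buys.

Each buyer chooses from options she cannot influence, so the mechanism is truthful.

Let $X_i\in\{0,1\}^m$ indicate her purchases. Lemma 3.5 with $z=\langle v_i-c_i\rangle$ shows that she pays at least
$$\alpha\phi_i(v_i)+c_i\cdot(X_i-\alpha\bar x_i).$$
The second term is exactly the change in $\sum_j\Psi_j$ during her visit. If $\tau$ buyers are visited, the revenue is therefore at least
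$$\alpha\sum_{i\le\tau}\phi_i(v_i)+\sum_j\Psi_j^{\mathrm{final}}-\gamma.$$
If $\tau<n$, some item $j$ has sold out. Using $\ln(1+\eta)\ge\eta-\eta^2/2$,
$$\Psi_j^{\mathrm{final}}\ge\frac\gamma m(1+\eta)^se^{-\alpha\eta s}\ge\frac\gamma m\, e^{s\eta^2/2}\ge\frac1\gamma\ge\sum_i\frac{H_i}\gamma.$$
Whether or not $\tau<n$, the revenue is thus at least $\alpha\sum_{i=1}^n\min\{\phi_i(v_i),H_i/\gamma\}-\gamma$. By Fact 3.4, Equation (1), and $\langle x-a\rangle\le x^2/(4a)$,
$$\mathbb E\big[\min\{\phi_i(v_i),H_i/\gamma\}\big]\ge\mathbb E[\phi_i(w_i)]-\mathbb E\big\langle\|w_i\|_1-H_i/\gamma\big\rangle\ge\mathbb E[\phi_i(w_i)]-\frac{\gamma H_i}4 .$$
Summing over the buyers proves the theorem. $\square$

### 3.5 Convergence and running time

Each surrogate has only $K+1$ affine pieces, so the class generalizes well. The proof is in Appendix A.

**Lemma 3.9.** *We have*
$$\mathbb E\Big[\sup_{\theta\in\Theta}|\hat\Phi(\theta)-\Phi(\theta)|\Big]=O\Big(\frac1\eta\sqrt{\frac{Km\log K}{L}}\Big).$$
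*The profile $\hat\theta$ can be computed, and the three mechanisms can be run, in polynomial time.*

## 4 Limits on what any learner can guarantee

We now construct explanations of the data under which no mechanism earns much more than $\Phi^*$.

### 4.1 Explaining the data by rays

**Lemma 4.1.** *For every $\delta>0$, there are vectors $c,d_1,\dots,d_n\in\mathbb R^m_{\ge0}$ and equal-revenue variables $T_1,\dots,T_n$, with each $T_i$ generated from $w_i$ and independent coins, such that*
$$\mathbb E[w_i\mid T_i]\le c+T_id_i\qquad\text{and}\qquad s\|c\|_1+\sum_ih_i(d_i)\le(1+\eta)\Phi^*+\gamma+\delta.$$

*Proof.* We first reduce to finite support. Replace $w_i$ by its conditional mean $\bar w_i$ on a finite partition of $\mathbb R^m$, chosen to make $\mathbb E\|w_i-\bar w_i\|_1$ arbitrarily small. This does not increase $H_i$, and it changes $\Phi^*$ arbitrarily little because surrogates are Lipschitz. Any $T_i$ generated from $\bar w_i$ satisfies $\mathbb E[w_i\mid T_i]=\mathbb E[\bar w_i\mid T_i]$. It therefore suffices to prove the lemma for finite supports, with $\delta=0$.

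**Step 1: signals.** A *signal* is a random index $R_i\in\{0,\dots,K\}$ generated from $w_i$. Write $\nu_{ir}=\mathbb E[w_i\mathbf 1\{R_i=r\}]$. A signal can select the minimizing piece of $\phi_i$, so
$$\Phi(\theta)=\min_{\text{signals}}\ \sum_{i,r}\Big(\frac{y_{ir}\cdot\nu_{ir}}\eta+b_{ir}\Pr[R_i=r]\Big).$$
The conditional laws of the signals form a polytope, $\Theta$ is convex, and the sum is bilinear. By the minimax theorem, there are signals for which the sum is at most $\Phi^*$ for every $\theta\in\Theta$. Fix these signals.

By (1), $\Phi^*$ is finite. The vector $b_i$ ranges over the whole hyperplane orthogonal to $\pi$. The sum can therefore be bounded only if the law of $R_i$ is proportional to $\pi$, and hence equal to it. The terms involving $b_i$ then vanish.

**Step 2: item prices.** The maximum of $\sum_{i,r}y_{ir}\cdot\nu_{ir}/\eta$ over $\Theta$ is at most $\Phi^*$. Linear programming duality gives multipliers $c\ge0$ for the supply constraints such that
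$$s\|c\|_1+\sum_i\ \max_{y_i\ge 0:\ \sum_{r<K} y_{ir}\in P_i}\ \sum_{r<K}y_{ir}\cdot\Big(\frac{\nu_{ir}}\eta-q_{r+1}c\Big)\le\Phi^*.$$
Define $e_{ij}=\max_{r<K}\langle\nu_{irj}/\eta-q_{r+1}c_j\rangle$. Given $x\in P_i$, place $x_j$ on an index $r$ that attains $e_{ij}$, or drop it if $e_{ij}=0$. The result is feasible by downward closure and has objective value $e_i\cdot x$. Therefore
$$s\|c\|_1+\sum_ih_i(e_i)\le\Phi^*. \tag{2}$$

**Step 3: rays.** Given $R_i=r$, draw $T_i$ from the equal-revenue law conditioned on $[1/q_r,1/q_{r+1})$, or on $[1/q_K,\infty)$ if $r=K$. These intervals have probabilities $\pi_r$, so $T_i$ is equal-revenue. When $R_i=r<K$,
$$\mathbb E[w_i\mid T_i]=\frac{\nu_{ir}}{\eta q_{r+1}}\le c+\frac{e_i}{q_{r+1}}\le c+(1+\eta)T_ie_i.$$
When $R_i=K$, we have $\mathbb E[w_i\mid T_i]=\nu_{iK}/q_K\le T_i\langle\nu_{iK}\rangle$. The first claim thus holds with $d_i=(1+\eta)e_i+\langle\nu_{iK}\rangle$.

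By Cauchy–Schwarz, $\|\nu_{iK}\|_1\le H_i\sqrt{q_K}\le\gamma H_i$. Hence $h_i(d_i)\le(1+\eta)h_i(e_i)+\gamma H_i$, and the second claim follows from (2). $\square$

On such rays, revenue is bounded by Myerson's one-dimensional argument [18].

**Lemma 4.2.** *Let $v_i=c+T_id_i$, where $c,d_i\ge0$ and the $T_i$ are independent and equal-revenue. Every Bayesian incentive compatible, interim individually rational mechanism earns at most $s\|c\|_1+\sum_ih_i(d_i)$.*

*Proof.* Given $T_i=t$, let $x_i(t)\in P_i$ be the expected indicator of a best feasible subset of buyer $i$'s bundle. Write her expected payment as $c\cdot x_i(t)+g(t)$, and let $\xi(t)=d_i\cdot x_i(t)\in[0,h_i(d_i)]$.

Her utility is $u(t)=t\xi(t)-g(t)\ge0$. Reporting $t'$ would give her at least $t\xi(t')-g(t')$. Thus $u$ is convex with subgradient $\xi$, and $u(t)\ge\int_1^t\xi$. For every $N>1$,
$$\int_1^N\frac{g(t)}{t^2}\,dt\le\int_1^N\frac{\xi(t)}t\,dt-\int_1^N\xi(t)\Big(\frac1t-\frac1N\Big)dt=\frac1N\int_1^N\xi(t)\,dt\le h_i(d_i). \tag{3}$$
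Since $g$ is bounded below, letting $N\to\infty$ gives $\mathbb E[g(T_i)]\le h_i(d_i)$. Finally, the supply constraints give $\sum_ic\cdot\mathbb E[x_i(T_i)]\le s\|c\|_1$. $\square$

### 4.2 Independent buyers

**Proposition 4.3.** *If $\mathcal G$ is a product across buyers, then $\Lambda(\mathcal G)\le(1+\eta)\Phi^*+\gamma$.*

*Proof.* The variables $T_i$ of Lemma 4.1 are independent, and the values $v_i=c+T_id_i$ explain $\mathcal G$. Truthful mechanisms are Bayesian incentive compatible and interim individually rational. Apply Lemma 4.2 and let $\delta\to0$. $\square$

In this explanation, the pairs $(v_i,w_i)$ are independent across buyers. The independent column of Table 1 therefore holds even against a seller who is promised this independence and may use Bayesian mechanisms.

For one buyer, we obtain an exact formula.

**Corollary 4.4.** *For $n=1$ and $T$ equal-revenue,*
$$\sup_{M}\ \inf_{\mathcal D\succeq\mathcal G}\ \mathbb E_{v\sim\mathcal D}[\mathrm{rev}_M(v)]\ =\ \Lambda(\mathcal G)\ =\ \inf\{h_1(d):d\ge 0,\ \mathrm{law}(Td)\succeq\mathcal G\}.$$
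*The supremum is over truthful mechanisms and is approached by selling lotteries at separate prices.*

*Proof.* By Theorem 3.6, the first quantity is at least $\Phi^*$. It is at most the second, which is at most the third by Lemma 4.2. In Lemma 4.1 we have $c+Td_1\le T(c+d_1)$, so the third quantity is at most $(1+\eta)\Phi^*+\gamma$. Since $\Phi^*\le1$ by (1), letting $\eta,\gamma\to0$ closes the gap. $\square$

### 4.3 Correlated buyers

For general $\mathcal G$, the other buyers' values may reveal $T_i$ and let the seller extract buyer $i$'s entire value. We need an explanation in which buyer $i$ keeps private information even when all of $T_1,\dots,T_n$ are known.

**Proposition 4.5.** *For every $\mathcal G$, we have $\Lambda(\mathcal G)\le2\big((1+\eta)\Phi^*+\gamma\big)$.*

*Proof.* Take $c$, $d_i$, and $T_i$ from Lemma 4.1. Let $U_1,\dots,U_n$ be equal-revenue variables, independent of each other and of everything else. Define
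$$Z_i=\sqrt{T_i}\,U_i,\qquad v_i=c+Z_id_i.$$
The pair $(T_i,Z_i)$ has density $t^{-3/2}z^{-2}$ on the region $z\ge1$, $1\le t\le z^2$. Consequently,
$$\mathbb E[T_i\mid Z_i=z]=\frac{\int_1^{z^2}t^{-1/2}\,dt}{\int_1^{z^2}t^{-3/2}\,dt}=\frac{z-1}{1-1/z}=z.$$
We also have $\mathbb E[w_i\mid T_i,U_i]=\mathbb E[w_i\mid T_i]\le c+T_id_i$. Conditioning on $Z_i$ gives $\mathbb E[w_i\mid Z_i]\le c+Z_id_i=v_i$, so the law of $v$ explains $\mathcal G$.

Now fix a truthful mechanism and condition on $T_1,\dots,T_n$. The values $v_i=c+U_i(\sqrt{T_i}\,d_i)$ are then independent. The mechanism is Bayesian incentive compatible and interim individually rational for this conditional law. By Lemma 4.2, its conditional revenue is at most
$$s\|c\|_1+\sum_i\sqrt{T_i}\,h_i(d_i).$$
Since $\mathbb E\sqrt{T_i}=2$, its expected revenue is at most $s\|c\|_1+2\sum_ih_i(d_i)$. Apply the bound of Lemma 4.1 and let $\delta\to0$. $\square$

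The unbounded support of these explanations is only a convenience. Let $E_i$ be the event that $T_i>N$ in Proposition 4.3, or that $Z_i>N$ in Proposition 4.5. On $E_i$, replace $v_i$ by $\langle\mathbb E[w_i\mid E_i]\rangle$. The resulting distribution is bounded and still explains $\mathcal G$. Equation (3) covers the remaining types, and the new type contributes at most $\mathbb E[\|w_i\|_1\mathbf 1_{E_i}]$, which tends to zero as $N\to\infty$.

### 4.4 Proof of Theorem 3.2

Choose $L=O\big(Km\log K/(\eta^2\gamma^2)\big)$ so that the error in Lemma 3.9 is at most $\gamma$. For every $\theta\in\Theta$,
$$\mathbb E[\Phi(\hat\theta)]\ge\mathbb E[\hat\Phi(\hat\theta)]-\gamma\ge\mathbb E[\hat\Phi(\theta)]-\gamma=\Phi(\theta)-\gamma.$$
Let $k=1$ if $\mathcal G$ is a product across buyers, and $k=2$ otherwise. By Propositions 4.3 and 4.5,
$$\mathbb E[\Phi(\hat\theta)]\ge\Phi^*-\gamma\ge\frac{\Lambda(\mathcal G)}{k(1+\eta)}-2\gamma.$$

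The learner converts $\hat\theta$ by Theorem 3.6 if $s\ge n$. Otherwise, it uses Theorem 3.8 if that theorem applies, and Theorem 3.7 if not. The expected revenue is at least $\lambda\,\mathbb E[\Phi(\hat\theta)]-2\gamma$, where $\lambda$ is $1$, $1-\eta$, or $\frac{s}{2s+1}$, respectively. In each case, $\lambda\le1$ and $\lambda/k\ge(1-\eta)\rho$. The theorem follows from $(1-\eta)/(1+\eta)\ge1-2\eta$. $\square$

## 5 Conclusions

Noise of arbitrary magnitude does not rule out learning multi-item mechanisms, provided it does not inflate values on average. ERM can then earn nothing, but maximizing a concave surrogate secures a constant fraction of the best possible guarantee under arbitrary correlation. It secures essentially the whole guarantee for one buyer, and for independent buyers with logarithmic supply.

**Future directions:** (1) We do not know whether the fractions $1/2$, $1/3$, and $1/6$ are optimal. (2) Our benchmark uses no information about the noise beyond the sign of its bias. How does the difficulty of learning grow as the seller is told more? (3) Can the auction of Section 3.3 be extended to subadditive buyers?

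## A Proof of Lemma 3.9

**Convergence.** We use two standard facts.

1. Intersections of $k\ge2$ halfspaces in $\mathbb R^d$ have VC dimension $O(kd\log k)$ [4].
2. Suppose the subgraphs of a pointwise measurable class have VC dimension $V$, and every function $f$ in the class satisfies $|f|\le F$. Then the expected supremum of the difference between empirical and true means on $L$ samples is $O\big(\sqrt{V\,\mathbb E[F^2]/L}\big)$ [20, Theorems 2.6.7 and 2.14.1].

Fix a buyer $i$ and consider the functions $\phi_i-\phi_i(0)$. Each is a minimum of $K+1$ affine functions, so its subgraph is an intersection of $K+1$ halfspaces in $\mathbb R^{m+1}$. Each is bounded in absolute value by $F(w_i)=\|w_i\|_1/\eta$. The class is pointwise measurable because it is continuous in finitely many parameters.

Subtracting $\phi_i(0)$ does not change the difference between empirical and true means. Buyer $i$ therefore contributes $O\big((H_i/\eta)\sqrt{Km\log K/L}\big)$. Summing over the buyers and using $\sum_iH_i\le1$ gives the bound.

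**Running time.** Introduce variables $t_{i\ell}$ with constraints $t_{i\ell}\le y_{ir}\cdot w_i^{(\ell)}/\eta+b_{ir}$ for all $r$, and maximize $\frac1L\sum_{i,\ell}t_{i\ell}$ over $\theta\in\Theta$. This linear program is feasible, and it is bounded by (1).

Polynomial-time linear optimization over $P_i$ gives polynomial-time separation over $P_i$, as well as a polynomial-time decomposition of any point of $P_i$ into vertices [14]. For rational inputs, we can thus solve the program and sample the sets $A_i$ in polynomial time.

The ticket prices and the weights $\Psi_j$ are given by explicit recursions. In Section 3.3, for $t>0$, the event $\kappa_{ij}\ge t$ says that at least $s+1$ of the other buyers who bid at least $t$ compete for $j$. This is a tail event for a sum of independent Bernoulli variables. Dynamic programming computes its probability, and hence the law of $\kappa_{ij}$ and the values $c_{ij}$ and $z_{ij}$. $\square$
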